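\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PW}{\mathcal{P}W}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\trans}{^{\mathrm T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\tr}{tr}

\title{Worst-case Power of Wasserstein and Projected Wasserstein Permutation Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far apart two distributions must be before they are distinguished by the permutation test based on the $k$-dimensional projected Wasserstein distance. For every $k\ge3$, including the unprojected case $k=d$, the answer is $n^{-1/k}$. At a small multiple of this separation there are alternatives whose $p$-value tends to \emph{one}. The Wasserstein test is therefore biased, and it misses the minimax rate by a power of $n$. When the densities are bounded above and below and their difference has smoothness $s<d/4$, the unprojected test in dimension $d\ge4$ has separation $n^{-(s+1)/d}$, up to logarithmic factors. Maximizing over projections can destroy this gain: for $4\le k<d$, there are alternatives with a smooth difference that the unprojected test detects and the projected test misses.
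\end{abstract}

\section{Introduction}

A two-sample test decides whether samples $x^n$ and $y^n$ in $\mathbb{R}^d$ come from a common distribution. The Wasserstein distance between the empirical distributions is a natural statistic for this task, since it respects the geometry of the data and has no tuning parameter~\cite{Ramdas}. For $d\ge3$, however, it can be of order $n^{-1/d}$ under the null hypothesis~\cite{Dudley}. This is widely taken to mean that the test has little power in high dimensions~\cite{Chewi}. Wang, Gao and Xie~\cite{WGX} therefore proposed to maximize the distance over $k$-dimensional projections.

The argument applies to thresholds obtained from concentration inequalities. Such thresholds are conservative, and the experiments in~\cite{WGX} use permutations instead. For a permutation test the argument no longer applies. The observed and permuted statistics both contain a term of order $n^{-1/d}$, and only their difference matters. There is also room to improve, because the best test for Wasserstein alternatives needs a separation of only $n^{-3/(2d)}$~\cite{Ba,Lee}. This leaves two questions. Does the Wasserstein test that is used in practice suffer from the slow rate? And what does projection do to its power?

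This paper answers both. Its contributions are the following.
\begin{itemize}
\item For all $3\le k\le d$, the worst-case separation of the permutation test is of exact order $n^{-1/k}$. The lower bound comes from pairs of distributions whose samples are closer to each other than two random halves of the pooled sample.
\item For differences of smoothness $s<d/4$, the unprojected test has separation exponent exactly $(s+1)/d$. It thus benefits from smoothness without any smoothing step.
\item For $3\le k<d$, the projected test can need a separation of $n^{-1/k}$ even along a fixed $C^\infty$ direction. The unprojected test detects the same direction at a separation below $n^{-1/4}$.
\end{itemize}

\subsection{Related Work}

Convergence rates for the empirical projected distance are given in~\cite{WGX,NWR,Boedihardjo}. Minimax testing under Wasserstein separation is studied in~\cite{Ba,Lee}, where the optimal procedures combine discrete tests over many resolutions. Permutation calibration attains minimax rates for several $U$-statistics~\cite{KBW}, for kernel tests~\cite{Schrab} and for the sliced Wasserstein distance~\cite{Tran}. The closest work on our test is by Maillard and Saumard~\cite{Maillard}, who give sufficient conditions for the power of permutation tests based on integral probability metrics, including the Wasserstein distance. We know of no earlier matching lower bound for this test, and of no uniform guarantee for it at the scale of Theorem~\ref{Thm:smooth}.

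Signals of the wrong sign have been noticed in related settings. Nearest-neighbor tests can be locally biased~\cite{Bhattacharya}, and a debiased minibatch transport loss can be negative at a fixed batch size~\cite{Fatras}. Our construction starts from a fact known in geostatistics: the triangular kernel is not positive definite in the plane, as a checkerboard shows~\cite{Armstrong}. The new step is to make this kernel appear inside a large random matching.

Our upper bound uses an identity of Xu~\cite{Xu} between random matching and semi-discrete transport with Dirichlet weights. It also uses Stampacchia's level-set method~\cite{Stampacchia} and the Gromov--Milman concentration argument~\cite{GM}. Fluctuation and displacement estimates for strictly convex costs on the torus appear in~\cite{Feng,GKT}. Here the cost is linear and the densities may be rough, so we prove the estimates that we need directly.

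\section{Problem Setup}

Let $x^n$ and $y^n$ be independent i.i.d.\ samples from $\mu$ and $\nu$, with empirical distributions $\hat\mu_n$ and $\hat\nu_n$. We test $H_0:\mu=\nu$. Write $\Lip_t$ for the $t$-Lipschitz functions in the Euclidean metric. For a signed measure $\xi$ of total mass zero, put
\[
\|\xi\|=\sup_{f\in\Lip_1}\int f\diff\xi .
\]
The Wasserstein distance is $W(\mu,\nu)=\|\mu-\nu\|$, and a maximizing $f$ is called a \emph{potential}. By duality, $nW(\hat\mu_n,\hat\nu_n)$ is the length of a shortest matching between the samples.

\begin{definition}[Projected Wasserstein Distance~\cite{WGX}]
For $1\le k\le d$, let
\[
\PW_k(\mu,\nu)=\max\big\{W(A\trans\#\mu,A\trans\#\nu):\ A\in\mathbb{R}^{d\times k},\ A\trans A=I_k\big\},
\]
where $\#$ is the push-forward. In particular $\PW_d=W$.
\end{definition}

\begin{definition}[Permutation Test]
Let $T_k=\PW_k(\hat\mu_n,\hat\nu_n)$, and let $T_k^*$ be the same statistic after a uniformly random permutation of the $2n$ observations. The test rejects $H_0$ when
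\[
\hat p_k:=\Prob(T_k^*\ge T_k\mid x^n,y^n)\le\alpha .
\]
Its \emph{separation radius} over a class of pairs is the infimum of all $\varrho$ such that the power is at least $1-\beta$ for every pair in the class with $\PW_k(\mu,\nu)\ge\varrho$.
\end{definition}

We fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The test has level $\alpha$ for every $n$. We describe its power through the \emph{drift}
\[
\Delta=F(\mu,\nu)-F(\pi,\pi),\qquad\text{where}\quad F(\mu,\nu)=\E W(\hat\mu_n,\hat\nu_n),\quad \pi=\frac{\mu+\nu}{2},
\]
and through the sum of variances $\mathcal V=\Var_{\mu,\nu}(T_d)+\Var_{\pi,\pi}(T_d)$.

Throughout, $r=n^{-1/d}$ and $n$ is sufficiently large. Positive constants $c,C$ depend only on the fixed parameters of the statement being proved. The symbol $\Lambda$ stands for a quantity $C(\log n)^C$. All three may change from line to line.

\section{Two-sample Testing using Permutations}

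We first relate the power to the drift, then bound the drift from both sides, and finally deduce the separation radii. All proofs are in the Appendix.

\begin{lemma}\label{Lem:perm}
Let $\mu=(1+h)\pi$ and $\nu=(1-h)\pi$ with $|h|\le1-c$. The permuted sample has density at most $C$ with respect to $\pi^{\otimes2n}$. Consequently,
\[
\E\hat p_d\le \frac{C\mathcal V}{\Delta^2}\quad\text{if }\Delta>0,\qquad\qquad
\E(1-\hat p_d)\le \frac{C\mathcal V}{\Delta^2}\quad\text{if }\Delta<0 .
\]
\end{lemma}

Fix a compact convex set $\Omega\subset\mathbb{R}^d$ with nonempty interior. We write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. We write $\|\cdot\|_{C^s}$ for the smallest H\"older norm of order $s$ of an extension to $\mathbb{R}^d$; for $s=0$ this is the supremum norm.

\begin{assumption}\label{Ass}
The distributions $\mu$ and $\nu$ are supported on $\Omega$, where they have densities $p$ and $q$ with values in $[1/b,b]$.
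\end{assumption}

One might expect $\Delta\ge0$, since samples from different distributions should be harder to match. Our central result is that the drift can be negative and as large in order as the statistic itself.

\begin{proposition}[Negative Drift]\label{Prop:negative}
Let $d\ge3$. There is $b_0=b_0(\Omega)$ such that, for all large $n$ and all $\epsilon\in(0,1]$, some pair satisfying Assumption~\ref{Ass} with $b=b_0$ has
\[
\Delta\le-c\,\epsilon^2r,\qquad W(\mu,\nu)\ge c\,\epsilon r,\qquad
\|p-q\|_{C^s}\le C_s\,\epsilon r^{-s}\quad\text{for all }s\ge0 .
\]
\end{proposition}

The next result shows that, up to logarithms, the drift cannot be more negative than this. It also shows that any difference visible at scales larger than $r$ contributes positively.

\begin{proposition}[Lower Bound on the Drift]\label{Prop:positive}
Let $d\ge4$ and let Assumption~\ref{Ass} hold. For every $\phi\in\Lip_{1/2}$,
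\begin{equation}\label{Eq:drift}
\Delta\ge\int\phi\diff(\mu-\nu)-\Lambda r\Big(\|\nabla\phi\|_2^2+\|p-q\|_2^2+\frac1n\Big).
\end{equation}
Moreover,
\begin{equation}\label{Eq:var}
\mathcal V\le\frac{\Lambda}{n}\Big(r^2+\frac{\max(\Delta,0)}{r}+\|p-q\|_2^2\Big).
\end{equation}
\end{proposition}

We begin with the setting of~\cite{WGX}, in which only bounded support is assumed.

\begin{theorem}[Worst-case Separation]\label{Thm:worst}
Let $3\le k\le d$, and consider all pairs of distributions on the unit ball of $\mathbb{R}^d$. The separation radius of the permutation test based on $\PW_k$ is of order $n^{-1/k}$. More precisely, with constants depending only on $k,\alpha,\beta$:
\begin{enumerate}
\item For all large $n$, some pair has $\PW_k(\mu,\nu)\ge cn^{-1/k}$ and
\[
\E(1-\hat p_k)\le C\exp\big(-cn^{1-2/k}\big).
\]
\item The power is at least $1-\beta$ whenever $\PW_k(\mu,\nu)\ge Cn^{-1/k}$.
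\end{enumerate}
\end{theorem}

Part 2 follows directly from known convergence rates; part 1 is the new statement. It shows that, in the worst case, permutations improve on a sharp concentration threshold by at most a constant factor. For $k=d$, the test needs about $\varrho^{-d}$ observations at separation $\varrho$, while $\varrho^{-2d/3}$ suffice for an optimal test~\cite{Ba,Lee}.

\begin{theorem}[Smooth Differences]\label{Thm:smooth}
Let $d\ge4$, $0\le s<d/4$ and $b\ge b_0$. Consider all pairs satisfying Assumption~\ref{Ass} and $\|p-q\|_{C^s}\le1$. The separation radius of the unprojected test is $n^{-(s+1)/d}$ up to logarithmic factors:
\begin{enumerate}
\item Along some sequence of such pairs with $W(\mu,\nu)\ge cn^{-(s+1)/d}$, we have $\hat p_d\to1$ in probability.
\item Uniformly over such pairs with $W(\mu,\nu)\ge n^{-(s+1)/d}(\log n)^C$, we have $\hat p_d\to0$ in probability.
\end{enumerate}
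\end{theorem}

\begin{remark}
As in~\cite{Schrab}, smoothness is imposed on $p-q$ only. The pairs in part 1 are not intrinsically hard. They have $\|p-q\|_2\asymp n^{-s/d}$. For $0<s<d/4$, this exceeds the rate $n^{-2s/(4s+d)}$ attained by Gaussian kernel tests with a tuned bandwidth~\cite{Schrab}.
\end{remark}

Finally, we show that the projected test need not gain anything from smoothness. Let $B$ be the unit ball, let $\pi_0$ be uniform on $B\cup(B+8e_1)$, and let $G=\mathrm{diag}(I_k,\frac12I_{d-k})$. Take a nonzero smooth function $\chi$ supported in $\frac12B$, scaled so that $h=\partial_d^8\chi$ satisfies $|h|\le1/2$. For $0<\epsilon\le1$ put
\begin{equation}\label{Eq:example}
\mu=G\#\big((1+\epsilon h)\pi_0\big),\qquad \nu=G\#\big((1-\epsilon h)\pi_0\big).
\end{equation}
Every distance $\PW_j(\mu,\nu)$, $1\le j\le d$, is a fixed positive multiple of $\epsilon$.

\begin{theorem}[Projection Can Reduce Power]\label{Thm:projection}
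Let $3\le k<d$ and consider the pair \eqref{Eq:example} with $\epsilon=\epsilon_n$.
\begin{enumerate}
\item If $\epsilon_n\le cn^{-1/k}$, the test based on $\PW_k$ has power at most $\alpha+o(1)$.
\item If $\epsilon_n\ge n^{-1/4-1/(2d)}(\log n)^C$, the unprojected test has power $1-o(1)$.
\end{enumerate}
\end{theorem}

For every $k\ge4$, the two ranges overlap by a power of $n$. The proof shows that the maximizing projection converges to the subspace with the largest sampling error, where in this example the two distributions agree.

\begin{remark}
These results bear on the choice of $k$, which is left open in~\cite{WGX}. For $k=1$ and $k=2$, the proof of Theorem~\ref{Thm:worst}, part 2, gives separations $n^{-1/2}$ and $n^{-1/2}\log n$, using the corresponding bounds in~\cite{Boedihardjo}. Polynomial losses begin at $k=3$. Along \eqref{Eq:example}, an intermediate $k\ge4$ is worse than both a one-dimensional projection and no projection.
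\end{remark}

\section{A Checkerboard Example}\label{Sec:example}

We now give the finite computation behind Proposition~\ref{Prop:negative}. Let $d\ge3$ and
\[
V=(-5,5)^{d-1}\times(-2^{-1/2},2^{-1/2}),\qquad g(x)=\mathrm{dist}(x,V^c).
\]
Suppose that the walls of $V$ absorb and supply mass at no cost. Two points $x,y\in V$ from the same sample then cost $g(x)+g(y)$. Two points from different samples may also be matched to each other, which saves
\[
K(x,y)=\big(g(x)+g(y)-|x-y|\big)_+ .
\]

Place a checkerboard at the $64$ points $(i,j,0,\ldots,0)$ with $i,j\in\{\pm\frac12,\ldots,\pm\frac72\}$, and let $a_x=\pm1$ be the color of $x$. On these points $K$ equals $\sqrt2$ on the diagonal, $\sqrt2-1$ on the $224$ ordered pairs of neighbors, and zero otherwise. Hence
\begin{equation}\label{Eq:checker}
\sum_{x,y}a_xa_yK(x,y)=224-160\sqrt2<0 .
\end{equation}
Concretely, a random black point and a random white point save about $0.0453$ on average. Two random points of unrestricted color save about $0.0447$.

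The proof places about $cn$ small, sparsely populated copies of $V$ in a dense uniform background. Its main task is to show that the background acts as an absorbing wall.

\section{Conclusion}

We found the exact worst-case separation of Wasserstein permutation tests for every projection dimension $k\ge3$, and the exact exponent of the unprojected test for differences of smoothness $s<d/4$. The limitation is caused by a drift of the wrong sign. Projection adds a second limitation, because the selected subspace can follow the sampling error.

Theorem~\ref{Thm:smooth} leaves a logarithmic gap and does not cover $d=3$. The constants in Theorems~\ref{Thm:smooth} and~\ref{Thm:projection} depend on $d$. We also leave open whether the lower bound in Theorem~\ref{Thm:smooth} persists when $p$ and $q$ are individually smooth.

\appendices
\section{Proof of Technical Results}

We use the standard Rademacher bound for Lipschitz functions~\cite{Dudley,Luxburg}. If $d\ge3$, the points $z_0,\ldots,z_m$ lie in a cube of side $\ell$, and the $\varepsilon_i$ are independent fair signs, then
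\begin{equation}\label{Eq:rademacher}
\E\Big\|\sum_{i=1}^m\varepsilon_i(\delta_{z_i}-\delta_{z_0})\Big\|\le C\ell m^{1-1/d}.
\end{equation}
The pooled sample is written $z_1,\ldots,z_{2n}$, with labels $\sigma_i=1$ on $x^n$ and $\sigma_i=-1$ on $y^n$. We put $\Sigma=\sum_i\sigma_i\delta_{z_i}$, so that $\|\Sigma\|=nT_d$. The pointwise median $\med$ of three functions in $\Lip_1$ is again in $\Lip_1$.

\begin{IEEEproof}[Proof of Lemma~\ref{Lem:perm}]
The density is the average of $\prod_i(1+\varepsilon_ih(z_i))$ over sign vectors with sum zero. It equals $4^n\binom{2n}{n}^{-1}$ times the probability that independent signs with means $h(z_i)$ sum to zero. The characteristic function of this sum has modulus at most $(1-c\sin^2t)^n$. By Fourier inversion the probability is at most $C/\sqrt n$, so the density is bounded. Finally, $\E\hat p_d=\Prob(T_d^*\ge T_d)$. Compare both statistics with $F(\pi,\pi)+\Delta/2$ and apply Chebyshev's inequality.
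\end{IEEEproof}

\subsection{Negative Drift}

By \eqref{Eq:checker}, mollifying the signed checkerboard gives $\psi\in C_c^\infty(V)$ with
\[
|\psi|\le\tfrac12,\qquad\int\psi=0,\qquad
\kappa:=-|V|^{-2}\iint K(x,y)\psi(x)\psi(y)\diff x\diff y>0 .
\]
Take $\lambda\in(0,1]$ and a large number $N$. Until these are chosen, constants do not depend on them, and $n$ is large in terms of $N$.

Put $\ell=N^{1/d}r$ and $Q_0=(-10,10)^d$, and tile $\mathbb{R}^d$ by translates of $\ell Q_0$. Below, $Q$ ranges over the $J\asymp n/N$ tiles contained in $\Omega$. Let $V_Q$ be the copy of $V$ in $Q$. For a function $f$ on $Q_0$, let $f_Q$ be its copy on $Q$, with the same values.

Define $\pi$ by giving each $V_Q$ the mass $\lambda/n$, spread uniformly, and spreading the remaining mass uniformly over the rest of $\Omega$. The density there is a constant $p_0\asymp1$, and the density is at most $C$ everywhere.

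\begin{lemma}[The Background Acts as a Wall]\label{Lem:wall}
Let the $z_i$ be i.i.d.\ from $\pi$. Let $u\in\Lip_1$ be a random function with $\E[\|\Sigma\|-\int u\diff\Sigma]\le C\ell J$. Then
\[
\E\sum_Q\osc_{\partial V_Q}u\le\eta(N)\,\ell J ,
\]
where $\eta(N)\to0$ as $N\to\infty$, and $\eta$ does not depend on $n$, $\lambda$ or $u$.
\end{lemma}

\begin{IEEEproof}
Consider functions $\varphi=-\mathrm{div}\,v$, where $v$ is a smooth vector field with compact support in the connected set $Q_0\setminus\overline V$. A continuous function orthogonal to all such $\varphi$ is constant on $\partial V$. The class $\Lip_1$ on $Q_0$ is compact modulo constants. Hence for each $\eta>0$ there are finitely many $\varphi$ such that
\[
\osc_{\partial V}f\le\eta+\sum_\varphi\Big|\int f\varphi\Big|\qquad\text{for all }f\in\Lip_1 .
\]
Since $\ell^dJ\asymp1$, it suffices to show for one fixed $\varphi$ that $\ell^{-1}\E\sum_Q|\int u\varphi_Q|\to0$ as $N\to\infty$. Put $a=N^{-5/12}$. For $\tau\in\{\pm1\}^J$, let $\xi^\tau$ be the measure with density $2anp_0\sum_Q\tau_Q\varphi_Q$. We show that adding $\xi^\tau$ to $\Sigma$ costs much less than $an\ell$.

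\emph{Step 1: Move every point slightly.} Displace each $z_i\in Q$ by $\sigma_i\tau_Qa\ell\,v_Q(z_i)$, and call the resulting signed measure $\Sigma^\tau$. Since the two samples have the same law, $\Sigma^{-\tau}$ has the law of $-\Sigma^\tau$. Use the optimal matching of $\Sigma$ for both, together with
\[
|D+w|+|D-w|\le2|D|+|w|^2/|D| .
\]
Here $|w|\le Ca\ell$. Also $\E[1/\min_j|x_i-y_j|]\le C/r$, because the density is bounded. Therefore
\[
\E\|\Sigma^\tau\|\le\E\|\Sigma\|+Ca^2N^{1/d}n\ell .
\]

\emph{Step 2: Obtain the same law by moving few points.} On $Q\setminus V_Q$, the displaced point has density $p_0(1+\sigma_i\tau_Qa\varphi_Q+O(a^2))$, and the mass of each tile is unchanged. We can thus couple $z_i$ with a point $\tilde z_i$ of that law in the same tile, so that they differ with conditional probability at most $Ca$ given the tile. Do this independently in $i$, and put $\tilde\Sigma=\sum_i\sigma_i\delta_{\tilde z_i}$.

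The mean of $\tilde\Sigma-\Sigma$ is within $Ca^2n\ell$ of $\xi^\tau$ in norm. In each tile, $\tilde\Sigma-\Sigma$ is a sum of independent dipoles, of which at most $CaN$ are nonzero on average. By symmetrization and \eqref{Eq:rademacher}, its expected distance from its mean is at most $C\ell(aN)^{1-1/d}$ per tile. With Step 1, this gives for each $\tau$
\[
\E\|\Sigma+\xi^\tau\|\le\E\|\Sigma\|+Can\ell\big(aN^{1/d}+(aN)^{-1/d}\big).
\]

\emph{Step 3: Make the bound uniform in $\tau$.} Condition on the allocation of the points to all tiles meeting $\Omega$. Moving a point within its tile changes $\|\Sigma+\xi^\tau\|$ by at most $C\ell$. By McDiarmid's inequality, the largest of the $2^J$ deviations from the conditional means has expectation at most $C\ell\sqrt{nJ}$.

To compare two allocations, place the points at the tile centers and match the two allocations optimally, separately for each label. A point that changes tile moves at least $\ell$. Hence every conditional mean changes by at most $C$ times the total length of these matchings. For independent allocations, matching successively within cubes of side $20\cdot2^i\ell$, as in~\cite{Dudley}, bounds the expected length by
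\[
C\sum_{i\ge0}2^i\ell\sqrt{n(2^i\ell)^{-d}}\le C\ell\sqrt{nJ},
\]
since $d\ge3$. It follows that $\E\max_\tau\|\Sigma+\xi^\tau\|\le\max_\tau\E\|\Sigma+\xi^\tau\|+C\ell\sqrt{nJ}$.

Now take $\tau_Q$ to be the sign of $\int u\varphi_Q$. Then $\|\Sigma+\xi^\tau\|\ge\int u\diff\Sigma+2anp_0\sum_Q|\int u\varphi_Q|$, so
\[
\frac1\ell\,\E\sum_Q\Big|\int u\varphi_Q\Big|\le C\Big(aN^{1/d}+(aN)^{-1/d}+\frac1{a\sqrt N}\Big).
\]
All three terms tend to zero.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{Prop:negative}]
For $\omega\in\{\pm1\}^J$, put $h_\omega=\sum_Q\omega_Q\psi_Q$, and let $\mu=(1+\epsilon h_\omega)\pi$ and $\nu=(1-\epsilon h_\omega)\pi$. We show that $\Delta$ is negative on average over a uniform $\omega$.

\emph{Step 1: Interpolate.} After averaging over $\omega$, the sample has density $\prod_QL_Q$ with respect to $\pi^{\otimes2n}$, where
\[
L_Q=\frac12\sum_\pm\prod_{i:\,z_i\in V_Q}\big(1\pm\epsilon\sigma_i\psi_Q(z_i)\big).
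\]
Let $n_Q$ be the number of points in $V_Q$. Then $L_Q\ge2^{-n_Q}$ and $|L_Q-1|\le\epsilon^22^{n_Q}$. Moreover, $L_Q$ has mean one when these points are uniform in $V_Q$.

For $t\in[0,1]$, let $\E_t$ be expectation under the density $\prod_Q(1+t(L_Q-1))$. Let $\E_t^Q$ be the same with the factor for $Q$ omitted. Under each of these laws, the numbers of points of the two samples in $V_Q$ are independent $\mathrm{Bin}(n,\lambda/n)$. We have
\[
\frac{\mathrm d}{\mathrm dt}\E_t\|\Sigma\|=\sum_Q\E_t^Q\big[(L_Q-1)\|\Sigma\|\big].
\]

Choose a potential $u$ for $\Sigma$ measurably, and put $o_Q=\osc_{\partial V_Q}u$. Resampling all points in the sets $V_Q$ uniformly within them produces an i.i.d.\ sample from $\pi$, and changes $\Sigma$ by at most $C\ell J$ in expected norm. Lemma~\ref{Lem:wall} therefore gives $\sum_Q\E_to_Q\le\eta(N)\ell J$.

\emph{Step 2: Localize the cost.} Define
\[
W_Q=\sup\Big\{\int f\diff\Sigma:\ f\in\Lip_1,\ f=0\text{ off }V_Q\Big\},\qquad D_Q=\|\Sigma\|-W_Q .
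\]
Move the points of $V_Q$ to other positions in $V_Q$, and mark the new quantities by primes. Subtract a constant so that $|u|\le o_Q/2$ on $\partial V_Q$. The function $\med(u-o_Q/2,0,u+o_Q/2)$ vanishes on $\partial V_Q$ and is within $o_Q/2$ of $u$. Hence
\[
\int_{V_Q}u\diff\Sigma\le W_Q+n_Qo_Q/2 .
\]
Let $f$ attain $W_Q'$, and replace $u$ inside $V_Q$ by $\med(f-o_Q/2,u,f+o_Q/2)$. The result is in $\Lip_1$ and is within $o_Q/2$ of $f$ on $V_Q$. Testing $\Sigma'$ against it gives $D_Q'\ge D_Q-n_Qo_Q$. By symmetry, $|D_Q-D_Q'|\le n_Q(o_Q+o_Q')$.

Take the new positions to be independent and uniform. Then $\E_t^Q[(L_Q-1)D_Q']=0$, so
\[
\big|\E_t^Q[(L_Q-1)D_Q]\big|\le2\epsilon^2\,\E_t[n_Q4^{n_Q}o_Q]\le C\epsilon^2(\ell\,\E_to_Q)^{1/2}.
\]
The last step uses Cauchy--Schwarz and $o_Q\le C\ell$. The sum over $Q$ is at most $C\epsilon^2\ell J\sqrt{\eta(N)}$.

\emph{Step 3: Evaluate the local term.} We split $\E_t^Q[(L_Q-1)W_Q]$ according to $n_Q$. The case $n_Q\le1$ contributes zero, and $n_Q\ge3$ contributes at most $C\lambda^3\epsilon^2\ell$. Suppose that there are two points, with labels $\sigma,\sigma'$ and rescaled positions $x,y\in V$. Then
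\[
L_Q-1=\epsilon^2\sigma\sigma'\psi(x)\psi(y),\qquad
W_Q=\ell\big(g(x)+g(y)-\mathbf 1_{\sigma\ne\sigma'}K(x,y)\big).
\]
The terms in $g$ integrate to zero because $\int\psi=0$. One point of each label occurs with probability at least $\lambda^2/8$, and then the conditional mean of the product is $-\kappa\epsilon^2\ell$. Altogether,
\[
\frac{\mathrm d}{\mathrm dt}\E_t\|\Sigma\|\le\epsilon^2\ell J\Big(-\frac{\kappa\lambda^2}{8}+C\lambda^3+C\sqrt{\eta(N)}\Big).
\]

Choose $\lambda$ small and then $N$ large, and from now on treat them as constants. Integrating in $t$ shows that some $\omega$ has $\Delta\le-c\epsilon^2r$. The densities are bounded above and below. The test function $c\ell h_\omega$ gives $W(\mu,\nu)\ge c\epsilon r$. Finally, $p-q$ is a constant multiple of $\epsilon h_\omega$, which gives the H\"older bounds.
\end{IEEEproof}

\subsection{Lower Bound on the Drift}

In this subsection $d\ge4$, and $\mu,\nu,\pi$ have densities bounded above and below on $\Omega$.

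Let $\rho$ be a probability measure with positive masses at distinct sites $y_1,\ldots,y_n\in\Omega$. A potential $u$ for $\mu-\rho$ satisfies
\[
u(x)=\min_j\big(|x-y_j|+u(y_j)\big),\qquad x\in\Omega .
\]
The \emph{cell} of $y_j$ is the set where $j$ attains this minimum. It is star-shaped about $y_j$, and different cells overlap in null sets. The map $x\mapsto y(x)$ sending each cell to its site is an optimal transport. An optimal transport determines $\nabla u$ almost everywhere, so $u$ is unique up to a constant. We call the sites \emph{spread} if every ball of radius $r$ contains at most $\log^2n$ of them.

The following identity is due to Xu~\cite{Xu}. We include a proof of the form used here. Its counting step is in the spirit of Postnikov's degree vectors~\cite{Postnikov}.

\begin{lemma}[Dirichlet Representation]\label{Lem:dirichlet}
Let $E_1,\ldots,E_n$ be independent standard exponential variables, independent of the samples. Put $S=\sum_jE_j$ and $\rho=S^{-1}\sum_jE_j\delta_{y_j}$. Let $v(x)$ be the optimal cost of matching $x_1,\ldots,x_{n-1},x$ to $y^n$. Up to an additive constant, $v$ has the law of the potential for $\mu-\rho$. Moreover,
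\[
F(\mu,\nu)=\E W(\mu,\rho)=\E\Big[\frac Sn\,W(\mu,\rho)\Big].
\]
\end{lemma}

\begin{IEEEproof}
Fix $y^n$. For a set $I$ of $n-1$ points, let $P_j$ be an optimal matching of $I$ to the sites other than $y_j$, and let $w_j$ be its cost. Put $v_I(x)=\min_j(|x-y_j|+w_j)$.

If $P_j$ sends $x$ to $y_i$, then $i$ attains this minimum. Indeed, for any $l$, replace the edge $xy_i$ by $xy_l$ in the multigraph $P_j+P_l$. Adding a dummy point joined to $y_i$ and $y_j$ gives a $2$-regular bipartite multigraph, which splits into two perfect matchings. Hence $w_j+w_l-|x-y_i|+|x-y_l|\ge w_i+w_j$, as claimed. Since $P_i$ avoids $y_i$, every point of $I$ lies in at least two cells of $v_I$.

Draw $n-1+m$ independent points from $\mu$. For each subset $I$ of size $n-1$, let $m_i$ count the other points in cell $i$ of $v_I$. Almost surely each of those points lies in only one cell. Consider assigning all points to the sites with capacities $m_i+1-\mathbf 1_{i=j}$. By the preceding paragraph and duality, the optimal cost is $w_j$ plus a number independent of $j$. Thus $(m_i)$ determines the cells, and hence determines $I$.

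There are as many subsets $I$ as nonnegative integer vectors $(m_i)$ with sum $m$, so this correspondence is a bijection. By exchangeability, the count vector of a fixed subset is uniform. As this holds for all $m$, the cell masses have the moments, and hence the law, of $(E_j/S)_j$.

The function $v$ is a potential for these masses, and $x_n$ is matched to the site of its cell. The expected length of that edge is thus $\E W(\mu,\rho)$. By exchangeability it is also $F(\mu,\nu)$. Finally, $S$ is independent of $\rho$ and has mean $n$.
\end{IEEEproof}

The next three lemmas are deterministic.

\begin{lemma}[Weighted Sobolev Inequality]\label{Lem:sobolev}
Let $\delta(x)$ be the distance from $x$ to a spread set of sites. For each Lipschitz $f$ there is a number $a$ such that, for all measurable $A\subset\Omega$,
\[
\int_A|f-a|\le\Lambda\big(r+|A|^{1/d}\big)\,\mathcal I(f),\qquad \mathcal I(f):=r^{-1/2}\int_\Omega\sqrt\delta\,|\nabla f| .
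\]
\end{lemma}

\begin{IEEEproof}
After a bi-Lipschitz change of variables, $\Omega$ is a cube. Divide it into equal cubes of side comparable to $r$, and let $Q$ be the union of two that share a face.

Let $D\subset Q$ have finite perimeter and volume $v\le|Q|/2$. Remove the balls of radius $cv^{1/d}/\log^2n$ about the sites. At most $C\log^2n$ of them meet $Q$. For small $c$, their total volume and surface area are small multiples of $v$ and $v^{1-1/d}$. Apply the relative isoperimetric inequality to what remains of $D$. It shows that the part of $\partial D\cap Q$ outside the balls has area at least $c'v^{1-1/d}$. Therefore $\int_{\partial D\cap Q}\sqrt\delta\ge v/(\Lambda\sqrt r)$. By the coarea formula, a median $a_Q$ of $f$ on $Q$ satisfies
\[
\int_Q|f-a_Q|\le\Lambda\sqrt r\int_Q\sqrt\delta\,|\nabla f| .
\]

Let $\bar f$ equal the average of $f$ on each small cube. Summing over $Q$ shows that $\|f-\bar f\|_1\le\Lambda r\mathcal I(f)$, and that $\bar f$ has total variation at most $\Lambda\mathcal I(f)$. The Sobolev inequality for functions of bounded variation gives $\|\bar f-a\|_{d/(d-1)}\le\Lambda\mathcal I(f)$ for some $a$. H\"older's inequality completes the proof.
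\end{IEEEproof}

\begin{lemma}[Coercivity]\label{Lem:coercive}
Let $\rho$ have spread sites, let $u$ be the potential for $\mu-\rho$, and suppose that $u+f\in\Lip_1$. Put $\mathcal D=\int f\diff(\rho-\mu)\ge0$. Then
\begin{equation}\label{Eq:coercive:a}
\Var_\mu(f)\le\Lambda r^{-1}(\mathcal D+n^{-2}).
\end{equation}
If also $0\le f\le\tau$, and both $\mu(f=0)$ and $\mu(f=\tau)$ are at least $v/2$ for some $v\ge1/n$, then
\begin{equation}\label{Eq:coercive:b}
\tau^2v^{2-2/d}\le\Lambda r^{-1}\rho(f>0)\,(\mathcal D+n^{-2}).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Each cell is a union of rays $\{y_j+t\theta:0\le t\le L\}$, where $L=L(j,\theta)$. Write $\langle\cdot\rangle$ for summation over $j$ and integration over the unit vector $\theta$, so that $\langle L^d\rangle=d|\Omega|$.

Almost everywhere $|\theta+\nabla f|\le1$, that is, $-\theta\cdot\nabla f\ge|\nabla f|^2/2$. Thus $f$ decreases along each ray. Since $\mathcal D=\int(f(y(x))-f(x))\diff\mu(x)$, polar coordinates give
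\[
\mathcal D\ge c\Big\langle\int_0^L(L^d-t^d)|\nabla f|^2\diff t\Big\rangle\ge c\Big\langle L^{d-1}\int_0^L(L-t)|\nabla f|^2\diff t\Big\rangle .
\]
Put $\Gamma=\int_0^L|\nabla f|\diff t$. Use $|\nabla f|\le2$ where $L-t\le L/n$, and Cauchy--Schwarz on the rest of the ray. This yields
\[
\mathcal E:=\langle L^{d-1}\Gamma^2\rangle\le\Lambda(\mathcal D+n^{-2}).
\]
Let $f_*(x)$ be the maximum of $|f|$ on the ray through $x$. Since $\delta\le L$ on a ray,
\begin{equation}\label{Eq:ray}
\mathcal I(f|f|)\le2r^{-1/2}\langle L^{d-1/2}f_*\Gamma\rangle\le Cr^{-1/2}\|f_*\|_2\,\mathcal E^{1/2}.
\end{equation}

For \eqref{Eq:coercive:a}, subtract a constant so that $f$ has Lebesgue median zero. Lemma~\ref{Lem:sobolev} with $A=\Omega$ gives $\|f\|_2^2\le\Lambda\mathcal I(f|f|)$. Also $f_*\le|f|+\Gamma$, so $\|f_*\|_2^2\le2\|f\|_2^2+C\mathcal E$. By \eqref{Eq:ray}, $\|f\|_2^2\le\Lambda\mathcal E/r$.

For \eqref{Eq:coercive:b}, we have $f_*(x)=f(y(x))$, so $\|f_*\|_2^2\le C\tau^2\rho(f>0)$. Apply Lemma~\ref{Lem:sobolev} to $f^2$ on subsets of $\{f=0\}$ and $\{f=\tau\}$ of equal volume $cv$. This gives $\tau^2v\le\Lambda v^{1/d}\mathcal I(f^2)$, and \eqref{Eq:ray} finishes the proof.
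\end{IEEEproof}

\begin{lemma}[Stability]\label{Lem:stable}
Let $\rho,\rho'$ have spread sites, and let $u,u'$ be the potentials for $\mu-\rho$ and $\mu-\rho'$. Suppose that $|\sqrt{\rho(A)}-\sqrt{\rho'(A)}|\le H$ for all sets $A$, where $n^{-1/2}\le H\le1/2$. Then $\osc_\Omega(u'-u)\le\Lambda r^{-1}H^{4/d}$.
\end{lemma}

\begin{IEEEproof}
Put $w=u'-u$. The optimal map $y'$ to $\rho'$ satisfies $w(y'(x))\le w(x)$. Hence $\rho'(w>t)\le\mu(w>t)$, and so
\[
\rho(w>t)\le\big(\sqrt{\mu(w>t)}+H\big)^2 .
\]
Choose $t_1\le t_2\le\cdots$ with $\mu(w>t_i)\le2^{-i}\le\mu(w\ge t_i)$. Fix $i$ with $v=2^{-i}\ge H^2$. Put $\tau=t_{i+1}-t_i$ and $f=\min((w-t_i)_+,\tau)$. Then $u+f=\med(u,u'-t_i,u+\tau)\in\Lip_1$. Moreover, $\rho(f>0)\le4v$ and
\[
\mathcal D=\int_{t_i}^{t_{i+1}}(\rho-\mu)(w>t)\diff t\le3\tau H\sqrt v .
\]
If $\tau\ge r$, then $n^{-2}\le\tau H\sqrt v$, and \eqref{Eq:coercive:b} gives
\[
\tau\le\Lambda r^{-1}Hv^{2/d-1/2}\le\Lambda r^{-1}H^{4/d},
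\]
because $d\ge4$. The final bound also holds if $\tau<r$.

After $O(\log n)$ such steps we reach a level whose superlevel set has volume at most $CH^2$. Since $w$ is $2$-Lipschitz, it exceeds this level by at most $CH^{2/d}\le Cr^{-1}H^{4/d}$. This bounds $\max w-t_1$. Exchanging $\rho$ and $\rho'$ bounds $t_1-\min w$.
\end{IEEEproof}

For the rest of this subsection, let $(y_j,E_j)$ be i.i.d.\ with $y_j\sim\pi$ and $E_j$ an independent standard exponential variable. Define $S$ and $\rho$ as in Lemma~\ref{Lem:dirichlet}, and put $\hat\pi=n^{-1}\sum_j\delta_{y_j}$. Let $u$ be the potential for $\pi-\rho$ with $\int u\diff\pi=0$.

\begin{lemma}[Tilting the Sites]\label{Lem:tilt}
Let $\int h\diff\pi=0$ and $|h|\le1-c$. There are i.i.d.\ pairs $(y_j',E_j')$ with law $(1-h)\pi\otimes\mathrm{Exp}(1)$ such that
\[
E_j'\delta_{y_j'}=(E_j-h(y_j))\delta_{y_j}+\xi_j ,
\]
where the total variation of $\xi_j$ is at most $C$ and has mean at most $C\|h\|_2^2$. Moreover, for every bounded $h$ with $\int h\diff\pi=0$,
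\begin{equation}\label{Eq:symmetry}
\E\int uh\diff(\pi+\hat\pi)=0 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $a=\log(1-h)$. If $E_j+a(y_j)>0$, set $(y_j',E_j')=(y_j,E_j+a(y_j))$. This produces the required density $(1-h(y))e^{-t}$ on $\{t>a(y)_+\}$. Otherwise draw $(y_j',E_j')$ from the required law conditioned on the complementary region. In the first case the error is $|a+h|\le Ch^2$. In the second case $E_j\le|a(y_j)|$ and $E_j'\le|a(y_j')|$, and integration over these two regions gives a mean error of at most $C\|h\|_2^2$.

For \eqref{Eq:symmetry}, use $u$ as a test function in Lemma~\ref{Lem:dirichlet}, and apply the coupling to $th$. As $t\to0$ from either side,
\begin{align*}
F((1-th)\pi,\pi)&\ge F(\pi,\pi)-t\,\E\int uh\diff\pi,\\
F(\pi,(1-th)\pi)&\ge F(\pi,\pi)+t\,\E\int uh\diff\hat\pi-O(t^2).
\end{align*}
The left sides are the same polynomial in $t$, and equality holds at $t=0$. The two linear coefficients must therefore agree.
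\end{IEEEproof}

\begin{lemma}[Flatness of the Potential]\label{Lem:flat}
There is $R$ with $r\le R\le\Lambda r$ such that $\Prob(\|u\|_\infty>R)\le n^{-10}$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: Concentration of the configuration.} For a locally Lipschitz $f$ on $[0,\infty)$, Cauchy--Schwarz gives
\[
(f(t)-f(0))^2\le C(\log n)\,e^{t/2}\int_0^t(w+1/n)e^{-w/2}f'(w)^2\diff w .
\]
Integrating against $e^{-t}$, we obtain
\begin{equation}\label{Eq:hardy}
\E(f(E_1)-f(0))^2\le C\log n\;\E\big[(E_1+1/n)f'(E_1)^2\big].
\end{equation}

Represent a configuration by the vector in $\ell^2(\{1,\ldots,n\}\times\Omega)$ with entry $\sqrt{E_j+1/n}-\sqrt{1/n}$ at $(j,y_j)$ and zeros elsewhere. Let $\mathcal K$ be a set of configurations that has probability at least $1/3$ and is compact in the Euclidean topology. Let $D$ be the $\ell^2$ distance to $\mathcal K$. It is lower semicontinuous, it does not depend on $y_j$ when $E_j=0$, and
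\[
\sum_j(E_j+1/n)(\partial D/\partial E_j)^2\le1/4\quad\text{almost everywhere}.
\]
Apply the Efron--Stein inequality and \eqref{Eq:hardy} to $\min((D-t)_+,a)$. For $t\ge0$, this gives
\[
\tfrac13a^2\,\Prob(D\ge t+a)\le C\log n\;\Prob(D>t).
\]
The tail is thus halved at each step of length $C\sqrt{\log n}$, so $\Prob(D\ge\log^2n)\le n^{-20}$.

Replacing the entries by $\sqrt{E_j}$ moves each vector by at most $1$. If the new vector is normalized, $\sqrt{\rho(A)}$ is the norm of its restriction to the sites in $A$. Hence two configurations with $S\ge n/2$ at distance at most $\log^2n$ satisfy $|\sqrt{\rho(A)}-\sqrt{\rho'(A)}|\le\Lambda n^{-1/2}$ for all $A$.

\emph{Step 2: Concentration of $u(x)$.} With probability at least $1-n^{-20}$, the sites are spread and $n/2\le S\le2n$. Let $a(x)$ be a median of $u(x)$. Choose $\mathcal K$ inside the intersection of this event with $\{u(x)\le a(x)\}$, and then with $\{u(x)\ge a(x)\}$. By Step 1 and Lemma~\ref{Lem:stable}, $|u(x)-a(x)|\le\Lambda r$ with probability at least $1-3n^{-20}$.

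\emph{Step 3: The median is small.} Let $A$ be the set of points of $\Omega$ within distance $r$ of $x$, so that $\pi(A)\ge c/n$. Apply \eqref{Eq:symmetry} to $h=\mathbf 1_A/\pi(A)-1$:
\[
\frac1{\pi(A)}\,\E\int_Au\diff(\pi+\hat\pi)=\E\int u\diff(\hat\pi-\pi).
\]
The left side is $2a(x)+O(\Lambda r)$ by Step 2. The right side is $O(r)$ by \eqref{Eq:rademacher}. A union bound over an $r$-net of $\Omega$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{Prop:positive}]
Write $\mu=(1+h)\pi$ and $\nu=(1-h)\pi$, so that $|h|\le1-c$ and $\|h\|_2\asymp\|p-q\|_2$. Let $S'$ and $\rho'$ come from the coupling in Lemma~\ref{Lem:tilt}. Put
\[
\mathcal L(f)=\frac{S'}n\int f\diff(\mu-\rho')=\frac1n\sum_jE_j'\Big(\int f\diff\mu-f(y_j')\Big),\qquad \vartheta=R\Big(\|h\|_2^2+\frac1n\Big).
\]
By Lemma~\ref{Lem:dirichlet}, $F(\mu,\nu)\ge\E\mathcal L(f)$ for every random $f\in\Lip_1$. Let $\mathcal G=\{\|u\|_\infty\le R,\ S\le2n\}$. We normalize $\phi$ to vanish at some point of $\Omega$. All functions below are then bounded by $C$, so the complement of $\mathcal G$ contributes $O(n^{-4})$ to each expectation.

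\emph{Step 1: Expand $\mathcal L$.} Suppose that $|w|\le5R$ on $\mathcal G$. Then
\begin{equation}\label{Eq:expand}
\E\mathcal L(w)=\E\Big[\frac Sn\int w\diff(\pi-\rho)+\int wh\diff(\pi+\hat\pi)\Big]+O(\vartheta).
\end{equation}
Indeed, the errors $\xi_j$ contribute $O(R\|h\|_2^2)$. The other omitted terms are $(S/n-1)\int wh\diff\pi$ and $-\int h\diff\hat\pi\int w\diff\mu$, and each contributes $O(R\|h\|_2n^{-1/2})$. In particular, \eqref{Eq:symmetry} gives
\begin{equation}\label{Eq:Lu}
\E\mathcal L(u)=F(\pi,\pi)+O(\vartheta).
\end{equation}

\emph{Step 2: Add $\phi$ to the potential.} On $\mathcal G$ define
\[
f(x)=\min_j\big(|x-y_j|+u(y_j)+\phi(y_j)\big),
\]
and off $\mathcal G$ put $f=\phi$. Let $w=f-u-\phi$. Since $\E\mathcal L(\phi)=\int\phi\diff(\mu-\nu)$, it remains to bound $\E\mathcal L(w)$ from below.

Work on $\mathcal G$. Let $j$ and $l$ attain the minima defining $u(x)$ and $f(x)$, respectively. Then $|x-y_j|\le2R$, and $|x-y_l|\le10R$ because $\phi\in\Lip_{1/2}$. Comparing the two minima gives
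\begin{gather}
\phi(y_l)\le f(x)-u(x)\le\phi(y_j),\label{Eq:between}\\
0\le|x-y_l|+u(y_l)-|x-y_j|-u(y_j)\le\phi(y_j)-\phi(y_l).\label{Eq:strip}
\end{gather}
By \eqref{Eq:between}, $|w(x)|$ is at most the largest $|\phi(y_i)-\phi(x)|$ over sites within $10R$ of $x$. In particular $|w|\le5R$. Convexity of $\Omega$ gives
\begin{equation}\label{Eq:translate}
\int_{\Omega\cap(\Omega-z)}(\phi(x+z)-\phi(x))^2\diff x\le|z|^2\|\nabla\phi\|_2^2 .
\end{equation}
Hence $\E[\mathbf 1_{\mathcal G}\int w^2\diff(\pi+\hat\pi)]\le CnR^{d+2}\|\nabla\phi\|_2^2$. The second term in \eqref{Eq:expand} thus contributes at most $\Lambda r\|\nabla\phi\|_2\|h\|_2$ in absolute value.

For the first term, $S\int\phi\diff(\pi-\rho)$ has mean zero. Also $f-u\le\phi$ at the sites, so
\[
\int(f-u)\diff(\pi-\rho)\ge-\int\big[\phi(y(x))-f(x)+u(x)\big]\diff\pi(x).
\]
By \eqref{Eq:between}, the last integrand is at most $|\phi(y_j)-\phi(y_l)|$. Fix $j\ne l$ and put $D=|y_j-y_l|$. Use the spheroidal coordinates
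\[
a=\frac{|x-y_l|+|x-y_j|}{D},\qquad t=\frac{|x-y_l|-|x-y_j|}{D}.
\]
After integrating out the angles, the volume element is
\[
c_dD^d(a^2-t^2)\big[(a^2-1)(1-t^2)\big]^{(d-3)/2}\diff a\diff t\le c_dD^da^{d-1}\diff a\diff t .
\]
Thus the points within $2R$ of $y_j$ and $10R$ of $y_l$ that satisfy \eqref{Eq:strip} have volume at most $CR^d|\phi(y_j)-\phi(y_l)|/D$. By \eqref{Eq:translate}, the expected loss is at most
\[
CR^dn^2\iint_{|y-y'|\le12R}\frac{(\phi(y)-\phi(y'))^2}{|y-y'|}\diff y\diff y'
\le Cn^2R^{2d+1}\|\nabla\phi\|_2^2\le\Lambda r\|\nabla\phi\|_2^2 .
\]
Together with \eqref{Eq:Lu}, these bounds prove \eqref{Eq:drift}.

\emph{Step 3: Bound the variance.} Let $u'$ be the potential for $\mu-\rho'$. By Lemma~\ref{Lem:dirichlet}, the sample $x^n$ contributes $n^{-1}\E\Var_\mu(u')$ to the Efron--Stein bound for $\Var_{\mu,\nu}(T_d)$. Apply \eqref{Eq:coercive:a} at $\rho'$ to the function $u-u'$. Here $\mathcal D=W(\mu,\rho')-\int u\diff(\mu-\rho')$, and \eqref{Eq:Lu} gives $\E[(S'/n)\mathcal D]=\Delta+O(\vartheta)$. The sites of $\rho'$ are spread and $S'\ge n/2$, except with probability $n^{-20}$. Therefore
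\[
\E\Var_\mu(u')\le CR^2+\Lambda r^{-1}\big(\max(\Delta,0)+\vartheta\big).
\]
The sample $y^n$ is treated symmetrically, and $\Var_{\pi,\pi}(T_d)$ is the case $h=0$. This proves \eqref{Eq:var}.
\end{IEEEproof}

\subsection{Separation Radii}

\begin{IEEEproof}[Proof of Theorem~\ref{Thm:worst}]
Apply Proposition~\ref{Prop:negative} with $\epsilon=1$ to the unit ball of $\mathbb{R}^k$, and embed that ball in $\mathbb{R}^d$. For measures supported there, $\PW_k=W$. Since $\Delta\le-cn^{-1/k}$, McDiarmid's inequality and Lemma~\ref{Lem:perm} show that
\[
T_k<F(\pi,\pi)+\Delta/2<T_k^*
\]
except with probability $C\exp(-cn^{1-2/k})$. This proves part 1.

For part 2, every $\mu$ on the unit ball satisfies $\E\PW_k(\hat\mu_m,\mu)\le C_km^{-1/k}$ when $k\ge3$~\cite[Section~2]{Boedihardjo}. Hence $\E|T_k-\PW_k(\mu,\nu)|\le Cn^{-1/k}$. Suppose that the permutation leaves $j$ points of $x^n$ in the first half. The two empirical distributions are then within $Cn^{-1/k}$, in expectation, of $\frac jn\mu+\frac{n-j}n\nu$ and $\frac{n-j}n\mu+\frac jn\nu$. Since $\E|2j-n|\le C\sqrt n$, we get $\E T_k^*\le Cn^{-1/k}$. Markov's inequality gives $\E\hat p_k\le Cn^{-1/k}/\PW_k(\mu,\nu)$. This is at most $\alpha\beta$ under the stated condition.
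\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{Thm:smooth}]
For part 1, take $\epsilon=cr^s$ in Proposition~\ref{Prop:negative}. By \eqref{Eq:var},
\[
\frac{\mathcal V}{\Delta^2}\le\Lambda\Big(\frac1{n\epsilon^4}+\frac1{n\epsilon^2r^2}\Big).
\]
This tends to zero because $4s<d$ and $d\ge4$, and Lemma~\ref{Lem:perm} applies.

For part 2, put $f=p-q$ and $\ell=r(\log n)^{C_1}$, with $C_1$ large. First apply \eqref{Eq:drift} to $r^s/2$ times a potential for $\mu-\nu$:
\begin{equation}\label{Eq:first}
\Delta\ge\tfrac12r^sW(\mu,\nu)-\Lambda r\big(r^{2s}+\|f\|_2^2\big).
\end{equation}

Next take a smooth partition of unity $(\chi_i)$ at scale $\ell$, supported in balls $B_i$ of bounded overlap with centers in $\Omega$. Let $P_i$ be the Taylor polynomial of $f$ of degree less than $s$ at the center of $B_i$, with $P_i=0$ if $s=0$. Put $\tilde f=\sum_i\chi_iP_i$. Then $|P_i-f|\le C\ell^s$ on $B_i\cap\Omega$, and so $|\tilde f-f|\le C\ell^s$. Each $B_i\cap\Omega$ contains a ball of radius $c\ell$. Equivalence of norms on polynomials therefore gives
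\[
\ell\|\nabla\tilde f\|_\infty\le C,\qquad \ell\|\nabla\tilde f\|_2\le C(\|f\|_2+\ell^s).
\]
Applying \eqref{Eq:drift} to $\phi=c\ell\tilde f$, we obtain for large $C_1$
\begin{equation}\label{Eq:second}
\Delta\ge c\ell\|f\|_2^2-C\ell^{2s+1}.
\end{equation}

Suppose that $W(\mu,\nu)\ge r^{s+1}(\log n)^{C_2}$ with $C_2>(2s+1)C_1$. Adding \eqref{Eq:first} and \eqref{Eq:second} gives
\[
\Delta\ge c\ell\big(\|f\|_2^2+r^{2s}\big)\ge c\ell\big(\|f\|_2^2+n^{-1/2}\big).
\]
Since $n^{-1/2}\le r^2$, inequality \eqref{Eq:var} yields $\mathcal V/\Delta^2\le\Lambda r/\ell$, where $\Lambda$ does not depend on $C_1$. This tends to zero for large $C_1$, and Lemma~\ref{Lem:perm} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{Thm:projection}]
Write the observations as $Gz_i$, and let $m=\lfloor n/2\rfloor$. After $O(\sqrt n)$ insertions and deletions on average, each sample has $m$ points in each ball. This changes the normalized matching costs by $O(n^{-1/2})$ in expectation.

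For a projection $A$, write $A\trans G=MU\trans$, where $M=(A\trans G^2A)^{1/2}$ and $U\trans U=I_k$. Let $\delta$ be the Frobenius norm of the last $d-k$ rows of $U$. We have $\frac12I\preceq M\preceq I$ and $\tr M^2\le k-\frac34\delta^2$. Let $W_A$ be the empirical distance after projection by $A$, and let $\Psi(U)$ be the empirical distance for the points $U\trans z_i$. Then $W_A\le\Psi(U)$, with equality at the projection $U_0$ onto the first $k$ coordinates.

Split $e_d$ into its component in the range of $U$, which has length at most $\delta$, and its orthogonal component. Expand $\partial_d^8\chi$ accordingly, and let $z^\perp=z-UU\trans z$. On a fiber $\{U\trans z=y\}$, terms with at least two derivatives along the fiber integrate to zero against $1$ and against $z^\perp$. Hence
\begin{equation}\label{Eq:fiber}
\Big|\int_{U\trans z=y}h\Big|+\Big|\int_{U\trans z=y}z^\perp h\Big|\le C\delta^7 .
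\end{equation}
Both integrals vanish unless $|y|\le1/2$, where the fibers of $B$ have volume at least $c$.

\emph{Step 1: Locate the maximizer.} Let $nF_0$ be the expected cost of matching two samples of size $m$ from the $k$-dimensional marginal of the uniform law on $B$. This marginal has a bounded density, so $F_0\ge cn^{-1/k}$. It is rotation invariant, so applying $M$ multiplies the expected cost by at most $(\tr M^2/k)^{1/2}\le1-c\delta^2$.

By \eqref{Eq:fiber}, the projected laws are within $C\epsilon\delta^7$ of the projected pooled law in total variation. Coupling with that law and matching within each ball gives
\[
\E W_A\le2(1-c\delta^2)F_0+C\epsilon\delta^7+Cn^{-1/2}.
\]
At $U_0$ the projected laws coincide. The projected balls are also so far apart that an optimal matching never crosses between them in both directions. Hence $\E\Psi(U_0)\ge2F_0-Cn^{-1/2}$.

McDiarmid's inequality and a $1/n$-net give $\sup_A|W_A-\E W_A|\le C\sqrt{\log n/n}$ with probability $1-o(1)$. If $\epsilon$ is at most a small multiple of $n^{-1/k}$, every maximizer then satisfies $\delta^2n^{-1/k}\le C\sqrt{\log n/n}$. Since $k\ge3$, this implies $\delta\le\delta_n:=n^{-1/13}$.

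\emph{Step 2: Maximization gains $o(n^{-1/2})$.} The function $\Psi$ is Lipschitz on the Grassmannian of $k$-planes. Fix $U$ with $\delta\le C\delta_n$. If $\Psi$ is differentiable at $U$, its gradient is that of the cost of an optimal matching, namely
\[
\frac1n\sum_{(i,j)\text{ matched}}(z_i^\perp-z_j^\perp)\,\theta_{ij}\trans,\qquad
\theta_{ij}=\frac{U\trans(z_i-z_j)}{|U\trans(z_i-z_j)|}.
\]
Condition on the projected points. They determine the matching and the center $c_i$ of the ball containing $z_i$. The vectors $z_i^\perp-c_i^\perp$ are then independent and bounded, with means $O(\delta_n^7)=O(n^{-1/2})$ by \eqref{Eq:fiber}. The centers cancel except on edges between the balls. The number of such edges is the absolute difference of two independent $\mathrm{Bin}(n,1/2)$ variables.

By Hoeffding's inequality, $\E|\nabla\Psi(U)|^a\le C_an^{-a/2}$ for every $a\ge1$ and almost every such $U$. Morrey's inequality in a chart about $U_0$, with $a>k(d-k)$, gives
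\[
\E\sup_{\delta\le\delta_n}|\Psi(U)-\Psi(U_0)|\le C\delta_nn^{-1/2}.
\]
Together with Step 1, this shows that $\sqrt n\,(T_k-\Psi(U_0))\to0$ in probability.

\emph{Step 3: Compare $p$-values.} Let $\Psi^*$ be the permuted version of $\Psi(U_0)$, and let $\hat p_0$ be the associated $p$-value. The projected samples have a common law, so $\Prob(\hat p_0\le t)\le t$. Since $T_k^*\ge\Psi^*$,
\[
\hat p_k\ge\hat p_0-\Prob\big(\Psi(U_0)\le\Psi^*<T_k\mid x^n,y^n\big).
\]
With probability $1-o(1)$, the first ball contains $n_1\in[n/2,3n/2]$ points. Generate the permutation by ordering the points in each ball at random and drawing an independent hypergeometric number $j$. Give the positive label to the first $j$ points of the first ball and the first $n-j$ points of the second. Each value of $j$ has probability at most $C/\sqrt n$.

If $2j>n_1$, a positive point of the first ball is matched to the second ball, at distance at least $6$. Every value of the potential on the first ball then exceeds every value on the second by at least $2$. Hence increasing $j$ by one raises $n\Psi^*$ by at least $4$. The case $2j<n_1$ is symmetric. So $\Psi^*$ lies in any given interval of length $t$ with conditional probability at most $C(1+nt)/\sqrt n$. By Step 2, $\hat p_k\ge\hat p_0-o_{\Prob}(1)$, which proves part 1.

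\emph{Step 4: The unprojected test.} The same reduction to equal counts gives $\Delta=(m/n)\Delta'+O(n^{-1/2})$. Here $\Delta'$ is the drift at sample size $m$ for the conditional laws on the ellipsoid $GB$, which satisfy Assumption~\ref{Ass}. Apply \eqref{Eq:drift} to $t$ times their potential, with $t=\min\{1/2,\ \epsilon/(r\log^{C_1}n)\}$ and $C_1$ large. This gives $\Delta'\ge ct\epsilon-\Lambda r/n$. Under the condition of part 2, $\sqrt n\,\Delta\to\infty$. Bounded differences give $\mathcal V\le C/n$, and Lemma~\ref{Lem:perm} completes the proof.
\end{IEEEproof}

\end{document}
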